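# The Column Sparsity of Compressed Sensing Matrices from ℓ1 to ℓ2

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachin [Nac10] showed that $\ell_1/\ell_1$ recovery of $k$-sparse signals from sketches of length $O(k\log(n/k))$ needs column sparsity $\Omega(\log(n/k))$. We ask what replaces this bound for noise-tolerant $\ell_p/\ell_1$ recovery, when the designer may choose the matrix, the decoder, and any monotone norm in which to measure the noise. For $1<p<2$ and $n\ge k^3$, the answer is $\Theta(k^{1-1/p}\log n/\log k)$. For $p=2$ and $k^3\le n\le k^{O(1)}$, it is $\sqrt{k\log k}$ up to a factor $O((\log\log k)^4)$.

## 1 Introduction

How many counters of a shortest possible sketch must one update touch, if the signal is to be recovered in a norm stronger than $\ell_1$? The *sketch* of $x\in\mathbb R^n$ is $Ax$, for an $m\times n$ matrix $A$. Changing $x_i$ changes one counter for each nonzero entry of the $i$-th column $a_i$. The largest number of nonzero entries in a column is the *column sparsity* of $A$.

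Let $Err_k^1(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. In the **$\ell_p/\ell_1$ recovery problem** we must find, for every $x$ and given only $Ax$, a vector $\hat x$ with
$$\|x-\hat x\|_p\le C\,k^{1/p-1}Err_k^1(x).\tag{1}$$
For $1\le p\le2$ the optimal sketch length is $\Theta(k\log(n/k))$ [CRT06], [BIPW10], [FR13]. For $p=1$, the optimal column sparsity at this length is $\Theta(\log(n/k))$ [BGI+08], [Nac10].

For $p>1$, the stronger known lower bounds concern the restricted isometry property (RIP). This property amounts to tolerating noise on the sketch *measured in $\ell_p$*, and it is expensive. For $p=2$ it forces a matrix of optimal length to be dense [NN13]. For $1<p<2$ it rules out optimal length altogether, when $n$ is a sufficiently large power of $k$ [AGR15].

But the noise need not be measured in the same norm as the signal. We ask how much of this cost remains when the noise norm is chosen together with the matrix. For $n=k^d$ with fixed $d\ge3$, **the answer is as follows**.

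| | Optimal column sparsity at optimal length | Source |
|---|---|---|
| $p=1$ | $\Theta(\log k)$ | [BGI+08], [Nac10] |
| $1<p<2$ | $\Theta(k^{1-1/p})$ | Theorems 1 and 2 |
| $p=2$ | $\sqrt k\,(\log k)^{1/2-o(1)}$ | Theorem 3 and Corollary 1 |

Thus Nachin's logarithm disappears as soon as $p>1$, and its square root returns at $p=2$.

### 1.1 Formal definitions and results

Logarithms are natural unless a base is shown, and $L=\log(en/k)$. Implied constants may depend on the parameters declared fixed.

**Definition 1.** A norm on $\mathbb R^m$ is *monotone* if $\|y\|\le\|y'\|$ whenever $|y_j|\le|y'_j|$ for all $j$.

In other words, shrinking the error in a counter never increases the noise. Weighted $\ell_q$ norms, Orlicz norms and mixed norms are all monotone.

**Definition 2.** A matrix $A$ is a *$C$-robust $\ell_p/\ell_1$ matrix* if there are a monotone norm $\|\cdot\|$ and a map $\mathcal A$ such that $\|Ax\|\le\|x\|_p$ for all $k$-sparse $x$, and
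$$\|x-\mathcal A(Ax+\xi)\|_p\le C\big(k^{1/p-1}Err_k^1(x)+\|\xi\|\big)\quad\text{for all }x\in\mathbb R^n,\ \xi\in\mathbb R^m.$$

The first condition sets the unit in which noise is measured.

**Theorem 1.** *Fix $1<p\le2$ and $C,\alpha\ge1$. Let $k$ be sufficiently large and $n\ge k^3$. Every $C$-robust $\ell_p/\ell_1$ matrix with $m\le\alpha k\log n$ has column sparsity at least*
$$\frac{k^{1-1/p}}{36C}\cdot\frac{\log n}{\log k}.$$

**Theorem 2.** *Fix $1<p<2$. For all $2\le k\le n$ there is an $O(1)$-robust $\ell_p/\ell_1$ matrix in $\{0,1\}^{m\times n}$ with $m=O(kL)$ and column sparsity $O(k^{1-1/p}\log n/\log k)$.*

At $p=2$, Theorem 1 is no longer tight.

**Theorem 3.** *Fix $C,\alpha\ge1$. Let $k$ be sufficiently large and $n\ge k^3$. Every $C$-robust $\ell_2/\ell_1$ matrix with $m\le k(\log k)^\alpha$ has column sparsity at least $\sqrt{k\log k}/(\log\log k)^4$.*

The upper bound comes from putting random signs on any pattern with small overlaps.

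**Theorem 4.** *There is an absolute constant $\Gamma\geq 1$ with the following property. Let $B\in\{0,1\}^{m\times n}$ have exactly $s$ ones in each column, and let any two columns share at most $r$ ones. Suppose*
$$s\ge\Gamma\max\big(\sqrt{rkL},\ k^{1/4}L\big).$$
*Put $A_{ji}=\varepsilon_{ji}B_{ji}/\sqrt s$, with independent uniform signs $\varepsilon_{ji}$. Then $A$ is a $60$-robust $\ell_2/\ell_1$ matrix with probability at least $0.9$.*

**Corollary 1.** *Fix an integer $d$. For $k\le n\le k^d$ there is a $60$-robust $\ell_2/\ell_1$ matrix with $m=O(kL)$ and column sparsity $\sqrt m$.*

In the noiseless case, all our constructions achieve (1) with $C=1$ by ordinary $\ell_1$ minimization. The lower bounds do use robustness.

### 1.2 Our techniques

Theorem 1 combines the pigeonhole argument on column patterns of [Cha08], [NN13] with a volume bound inside coordinate subspaces, as in [Nac10].

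For Theorem 2 we stack one expander for each dyadic scale $t$. It estimates the sum of the $t$ largest magnitudes in $x$, by the analysis of [BGI+08], and Hardy's inequality combines the estimates. Using separate sketches for different scales is a familiar device; see [GSTV07].

For Theorem 3 we find nearly $\log k$ columns, and one diffuse distribution on columns that meets almost every entry of every chosen column with probability roughly $1/s$. Monotonicity then bounds the norm of their sum by roughly $s/\sqrt k$, whereas recovery requires it to be nearly $\sqrt{\log k}$. We build the distribution by reweighting once for each chosen column. To prevent one reweighting from undoing another, we start from a stable distribution, found by a variational form of the density increment argument.

For Theorem 4 we define the noise norm from the pattern $B$ itself. We then chain over integer vectors, removing one binary digit at a time.

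### 1.3 Related work

Improving on [Cha08], Nelson and Nguyễn [NN13] showed that RIP(2) matrices of optimal length have column sparsity $\Omega(k\log(n/k))$ when $k\le n/\mathrm{polylog}\,n$. The closest work is by Allen-Zhu, Gelashvili and Razenshteyn [AGR15], who measure noise in $\ell_p$. For $1<p<2$ they obtain $\tilde\Theta(k^p)$ rows and column sparsity $\tilde\Theta(k^{p-1})$. Theorem 2 is polynomially smaller in both parameters.

Dirksen, Lecué and Rauhut [DLR18] obtain optimal length without RIP, for dense matrices. Sparse $\ell_2/\ell_1$ matrices are known when $n/k$ is constant [GLW08], [IS10], and [GMM22] studies sparse random matrices in that regime. For $n\ge k^3$ and fixed $p>1$, we know of no published construction of optimal length with column sparsity $o(k)$.

Kane and Nelson [KN14] put random signs on a code to get sparse Johnson–Lindenstrauss maps, and Theorem 4 uses their construction. Their analysis preserves Euclidean norms, which by [NN13] is impossible here for all $k$-sparse vectors at once. The pattern in Corollary 1 is DeVore's [DeV07], whose analysis of the unsigned matrix reaches $k=O(\sqrt m)$.

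## 2 Properties of robust matrices

Write $\kappa=k^{1-1/p}$. Our lower bounds use only the following consequence of robustness.

**Lemma 1.** *If $A$ is a $C$-robust $\ell_p/\ell_1$ matrix, then $\|x\|_p/C\le\|Ax\|\le\|x\|_p$ for all $k$-sparse $x$.*

*Proof.* Taking $x=0$ and $\xi=0$ gives $\mathcal A(0)=0$. Now take $x$ to be $k$-sparse and $\xi=-Ax$. □

The upper bounds use a version of the standard null space argument [FR13, Chapter 4].

**Lemma 2.** *Suppose $\|v\|_p\le D\|Av\|+\|v\|_1/(4\kappa)$ for all $v$. Given $y=Ax+\xi$, let $\hat x$ minimize $\|z\|_1+4D\kappa\|Az-y\|$. Then*
$$\|x-\hat x\|_p\le Err_k^1(x)/\kappa+4D\|\xi\|.$$
*If $\xi=0$, the same holds for a minimizer of $\|z\|_1$ subject to $Az=y$.*

*Proof.* Let $v=\hat x-x$, and let $S$ index the $k$ largest entries of $x$. The triangle inequality gives
$$\|\hat x\|_1\ge\|x\|_1-2Err_k^1(x)+\|v\|_1-2\|v_S\|_1,$$
and $\|v_S\|_1\le\kappa\|v\|_p$. Comparing the objective at $\hat x$ and at $x$, in either case,
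$$\|v\|_1+4D\kappa\|Av\|\le2Err_k^1(x)+2\kappa\|v\|_p+8D\kappa\|\xi\|.$$
The left side is at least $4\kappa\|v\|_p$. □

## 3 Lower bound for 1 < p ≤ 2

Recall the volume bound: an $\epsilon$-separated subset of the unit ball of a $u$-dimensional normed space has at most $(1+2/\epsilon)^u$ points. Consequently, that many balls of radius $\epsilon$ cover the unit ball.

*Proof of Theorem 1.* Let $u=\lfloor\log n/(3\log k)\rfloor\ge\log n/(6\log k)$. By Lemma 1 the columns are $1/C$-separated points of the unit ball. So $n\le(1+2C)^m$, and $u\le m$ for large $k$.

For a set $R$ of $u$ rows, let $a_i^R$ be $a_i$ with the entries outside $R$ set to zero. Cover the unit ball of $\mathbb R^R$ by at most $(3\sqrt k)^u$ balls of radius $1/\kappa$. Call a ball *crowded* if it contains $a_i^R$ for at least $k$ indices $i$.

An average of $k$ distinct columns has norm at most $1/\kappa$, and by monotonicity so does its restriction to $R$. A crowded ball contains such a restriction. Hence all its points have norm at most $3/\kappa$.

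The number of indices $i$ such that some $a_i^R$ lies in an uncrowded ball is at most
$$k\binom mu(3\sqrt k)^u\le k\big(18e\alpha k^{3/2}\log k\big)^u<k^{3u}\le n.$$
So some column has $\|a_i^R\|\le3/\kappa$ for every $R$. If it has $s$ nonzero entries, splitting them into groups of at most $u$ gives
$$1/C\le\|a_i\|\le3\lceil s/u\rceil/\kappa.$$
Once $\kappa\ge6C$, this implies $s\ge u\kappa/(6C)$. □

## 4 Upper bound for 1 < p < 2

This section proves Theorem 2. Let $B$ be a zero-one matrix with $d$ ones per column, and let $N(S)$ be the set of rows met by the columns in $S$. We call $B$ a *$(2t,\delta)$-expander* if $|N(S)|\ge(1-\delta)d|S|$ whenever $|S|\le2t$. We need the standard existence bound with a free parameter $\lambda$.

**Lemma 3.** *Let $0<\delta\le1$, $e\le\lambda\le5n/t$ and $r=\log(5n/t)/\log\lambda$. There is a $(2t,\delta)$-expander with $n$ columns, $d=\lceil r/\delta\rceil$, and $d\lceil2et\lambda/\delta\rceil$ rows.*

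*Proof.* Take $d$ blocks of $q=\lceil2et\lambda/\delta\rceil$ rows. Each column independently picks a uniform row in each block. Expose $b\le2t$ given columns in order. Each of their $db$ ones lands in an already used row with conditional probability at most $b/q$. By the Chernoff bound and $\delta d\ge r\ge1$, these columns fail to expand with probability at most
$$\Big(\frac{eb}{\delta q}\Big)^{\delta db}\le\Big(\frac b{2t}\lambda^{-r}\Big)^b=\Big(\frac b{10n}\Big)^b.$$
There are at most $(en/b)^b$ such sets, and $\sum_{b\ge1}(e/10)^b<1$. □

Let $\|x\|_{[t]}$ be the sum of the $t$ largest magnitudes in $x$, and put
$$\|y\|_{(t)}=\frac1d\max_{|T|=t}\|y_{N(T)}\|_1.$$

**Lemma 4** (adapted from [BGI+08]). *If $B$ is a $(2t,\delta)$-expander, then for all $x$,*
$$\|x\|_{[t]}-4\delta\|x\|_1\le\|Bx\|_{(t)}\le2\|x\|_{[t]}+2\delta\|x\|_1.$$

*Proof.* Fix a set $T_0$ of size $t$. Split the other indices into blocks $T_1,T_2,\dots$ of size $t$ (the last possibly smaller), in order of decreasing $|x_i|$. By expansion of $T_0\cup T_b$, the columns of $T_b$ have at most $2\delta dt$ ones in $N(T_0)$.

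For $b\ge2$, the magnitudes on $T_b$ are at most $\|x_{T_{b-1}}\|_1/t$. So these blocks together contribute at most $2\delta d\|x\|_1$ to $\|(Bx)_{N(T_0)}\|_1$. The blocks $T_0$ and $T_1$ contribute at most $2d\|x\|_{[t]}$. This proves the upper bound.

For the lower bound, let $T_0$ index the $t$ largest magnitudes. The estimate $2\delta d\|x\|_1$ then covers all $b\ge1$. It remains to apply the expander inequality of [BGI+08], $\|Bx_{T_0}\|_1\ge(1-2\delta)d\|x_{T_0}\|_1$. □

*Proof of Theorem 2.* Put $\beta=1-1/p$ and $\gamma=\frac15\min(\beta,1-2\beta)$. Let $K=\Theta(k)$ be a power of two with $K\geq k$, to be fixed below. If $K>n$, use the identity matrix. Otherwise, for $t=1,2,4,\dots,K$ set
$$\theta_t=\min(t,K/t)^{-\gamma},\qquad\delta_t=(t/K)^\beta\theta_t,\qquad\lambda_t=e(K/t)^\gamma.$$
Let $A$ be the stack of the corresponding expanders from Lemma 3, with zero rows removed. Their parameters satisfy $r_t=O(1+L/\log(eK/t))$.

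*Length.* The expander at scale $t$ has
$$O(r_tt\lambda_t/\delta_t^2)=O\big(KL\,(t/K)^{1-2\beta-3\gamma}\big)$$
rows. These numbers sum to $O(kL)$.

*Column sparsity.* For $t\le\sqrt K$ we have $d_t=O\big((1+L/\log K)K^\beta t^{\gamma-\beta}\big)$. For $t>\sqrt K$ we have $d_t=O\big(L(K/t)^{\beta+\gamma}\big)$. Therefore
$$\sum_td_t=O\big(K^\beta(1+L/\log K)+LK^{(\beta+\gamma)/2}\big)=O(k^\beta\log n/\log k).$$

*Recovery.* Let $y_t$ be the part of $y$ at scale $t$, and define
$$\|y\|_\circ=\Big(\sum_t\big(t^{-\beta}\|y_t\|_{(t)}\big)^p\Big)^{1/p},\qquad H(x)=\Big(\sum_t\big(t^{-\beta}\|x\|_{[t]}\big)^p\Big)^{1/p}.$$
The first is a monotone norm. We have $t^{-\beta}\delta_t=K^{-\beta}\theta_t$, and $(\sum_t\theta_t^p)^{1/p}\le\tau$ for a constant $\tau$ depending only on $p$. So Lemma 4 gives
$$H(x)-4\tau K^{-\beta}\|x\|_1\le\|Ax\|_\circ\le2H(x)+2\tau K^{-\beta}\|x\|_1.\tag2$$
The averages $\|x\|_{[b]}/b$ are nonincreasing in $b$. Thus, by Hardy's inequality,
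$$H(x)^p\le2\sum_{b=1}^n\big(\|x\|_{[b]}/b\big)^p\le2\beta^{-p}\|x\|_p^p.$$
It follows from (2) that $\|Ax\|_\circ=O(\|x\|_p)$ for $k$-sparse $x$.

In the other direction, the entries of $x$ with ranks in $[t,2t)$ have magnitude at most $\|x\|_{[t]}/t$. So the largest $2K-1$ entries have $\ell_p$ norm at most $H(x)$. The rest have $\ell_p$ norm at most $K^{-\beta}\|x\|_1$. Hence
$$\|x\|_p\le\|Ax\|_\circ+(4\tau+1)K^{-\beta}\|x\|_1.$$
Take the least power of two $K$ with $(4\tau+1)K^{-\beta}\le1/(4\kappa)$. Rescale $\|\cdot\|_\circ$ by a constant and apply Lemma 2. □

## 5 Lower bound for p = 2

We prove Theorem 3 by contradiction. Write $\Lambda=\log k$ and $\ell=\log\Lambda$. Throughout this section, $A$ satisfies the hypotheses of the theorem and has column sparsity at most $s=\sqrt{k\Lambda}/\ell^4$. Since $k$ is large, $s\ge\sqrt k$.

Rescale the rows and the norm together so that every standard basis vector has norm 1. Then $|y_j|\le\|y\|$. No row has $k$ entries of magnitude above $1/\sqrt k$, since a signed sum of those columns would violate Lemma 1. Delete the columns containing such entries. At least $k^3-km\ge k^3/2$ columns remain.

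A *cell* is a pair $c=(j,g)$, where $j$ is a row and $0\le g\le\log_2k$ is an integer. There are at most $M=k\Lambda^{\alpha+2}$ cells. Let
$$S_i=\{(j,g):2^{-g-1}<|A_{ji}|\le2^{-g}\}.$$
Then $|S_i|\le s$, and entries belonging to no cell have magnitude below $1/k$. For a probability vector $\nu$ on the columns, put $\nu[c]=\Pr_{l\sim\nu}(c\in S_l)$.

**Lemma 5.** *Let $T$ be a set of at most $\Lambda$ columns, let $\|\nu\|_2\le k^{-1.2}$, and let $\rho\ge k^{-0.6}$. Among the pairs $(i,c)$ with $i\in T$ and $c\in S_i$, discard $b$ pairs. Let $\pi(c)$ count the remaining pairs with cell $c$. If $\nu[c]\ge\rho\pi(c)$ for all $c$, then*
$$\frac{\sqrt{|T|}}C\le\frac{4/\rho+41s+b}{\sqrt k}.$$

*Proof.* Let $f$ have dual norm 1 and satisfy $\langle f,\sum_{i\in T}a_i\rangle=\|\sum_{i\in T}a_i\|$. Note that $|f_j|\le1$. For $c=(j,g)$ put $\phi(c)=|f_j|2^{-g}$. By Lemma 1,
$$\frac{\sqrt{|T|}}C\le\sum_c\pi(c)\phi(c)+\frac b{\sqrt k}+\frac{\Lambda s}k.\tag3$$

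Let $r=\lceil\Lambda/10\rceil$. Call a column $l$ *wild* if some set of at most $r$ cells of $S_l$ has total $\phi$-weight above $2/\sqrt k$.

Let $f'$ be $f$ with independent random signs on its coordinates. By monotonicity, $f'$ has dual norm 1. So by Lemma 1, fewer than $k$ columns satisfy $\langle f',a_l\rangle>1/\sqrt k$. A wild column satisfies this with probability at least $2^{-r-1}$: it suffices that its chosen terms are nonnegative and that the other terms have nonnegative sum. Hence there are at most $2^{r+1}k\le4k^{1.07}$ wild columns. By Cauchy–Schwarz, their $\nu$-measure is at most $2k^{-0.665}\le\rho/2$.

Set $\theta_c=\rho\pi(c)/\nu[c]\le1$, with $\theta_c=0$ when $\pi(c)=0$. In a column $l$ that is not wild, the $r$ heaviest cells weigh at most $2/\sqrt k$ in total, and each other cell weighs at most $2/(r\sqrt k)$. Thus
$$\sum_{c\in S_l}\theta_c\phi(c)\le\frac2{\sqrt k}\Big(1+\frac1r\sum_{c\in S_l}\theta_c\Big).$$
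Multiply by $\nu(l)$ and sum over the columns that are not wild. If $\pi(c)\ge1$, these columns account for at least half of $\nu[c]$. We get
$$\frac\rho2\sum_c\pi(c)\phi(c)\le\frac2{\sqrt k}\Big(1+\frac{\rho|T|s}r\Big)\le\frac2{\sqrt k}(1+10\rho s).$$
Substitute this into (3). □

We next find a distribution whose cell probabilities are hard to move. Put $H=\Lambda/s$.

**Lemma 6.** *There is a distribution $\mu$ with $\|\mu\|_2\le2k^{-1.4}$ and the following property. Say that $\nu$ disturbs $c$ if $|\nu[c]-\mu[c]|>\mu[c]/2$. Then every distribution $\nu\le D\mu$ satisfies*
$$\sum_{\substack{c:\ \mu[c]\le H\\ \nu\text{ disturbs }c}}\big|\nu[c]-\mu[c]\big|=O\Big(\frac{s\ell\,(1+\log D)}\Lambda\Big).$$

*Proof.* The function $\psi(z)=z\log(1+H/z)$, with $\psi(0)=0$, is continuous, increasing and concave. By Jensen's inequality, $\Psi(\nu)=\sum_c\psi(\nu[c])$ satisfies
$$0\le\Psi(\nu)\le s\log(1+MH/s)\le(\alpha+4)s\ell.$$
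Put $\gamma=10(\alpha+4)s\ell/\Lambda$, and let $\mu$ minimize $\Psi(\nu)+\gamma\log\|\nu\|_2$ over all distributions. Comparison with the uniform distribution gives $\|\mu\|_2\le2k^{-1.4}$.

Let $\nu\le D\mu$. Cells with $\mu[c]=0$ also have $\nu[c]=0$ and can be ignored. Minimality gives $\Psi(\mu)-\Psi(\nu)\le\gamma\log D$. Moreover, $\mu+\theta(\nu-\mu)$ is a distribution for all small $\theta$ of either sign. So the derivative of the objective along this line vanishes at $\mu$:
$$\sum_c\psi'(\mu[c])(\nu[c]-\mu[c])=\gamma\Big(1-\frac{\langle\mu,\nu\rangle}{\|\mu\|_2^2}\Big)\le\gamma.$$
Write $\Delta(z,z')=\psi(z)+\psi'(z)(z'-z)-\psi(z')\ge0$. Adding the two estimates gives
$$\sum_c\Delta(\mu[c],\nu[c])\le\gamma(1+\log D).$$

Finally, $\psi''(w)=-H^2/(w(w+H)^2)$. If $0<z\le H$, then $|\psi''|\ge1/(10z)$ on $[z/2,3z/2]$, so $\Delta(z,z\pm z/2)\ge z/80$. By convexity in $z'$, we have $\Delta(z,z')\ge|z'-z|/40$ whenever $|z'-z|\ge z/2$. □

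We also use Hoeffding's inequality for U-statistics [Hoe63, Section 5]. If $U$ is the average of a symmetric $[0,1]$-valued function over all $r$-subsets of $N$ i.i.d. samples, then
$$\Pr(U\ge\mathbb EU+\epsilon)\le\exp(-2\lfloor N/r\rfloor\epsilon^2).$$

*Proof of Theorem 3.* Take $\mu$ from Lemma 6. The *mass* of a set of cells is the sum of their values $\mu[c]$. All cells together have mass at most $s$.

Let $t_0$ be the largest power of two below $\eta\Lambda/\ell^2$, for a small constant $\eta>0$. Put
$$J=\log_2t_0,\qquad G=\lceil4\ell\rceil,\qquad t=Gt_0,\qquad s_h=s/2^h,\qquad t_h=t_0/2^h.$$
Then $J=O(\ell)$ and $t=\Theta(\Lambda/\ell)$, so $t\le\Lambda$.

**Step 1: sorting the cells.** We construct $X_0\supseteq X_1\supseteq\dots\supseteq X_J$, with $X_h$ of mass at most $s_h$. Start from
$$X_0=\{c:\ s/(\Lambda M)\le\mu[c]\le H\}.$$
Given $X_h$ with $h<J$, define weights at level $h$ by
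$$w_i(l)=1+\max\Big\{\frac1{s_h\mu[c]}:\ c\in S_i\cap S_l\cap X_h\Big\},$$
where the maximum of the empty set is 0. Then $1\le w_i\le\Lambda^{\alpha+5}$.

For a tuple $Q$ of at most $t_h$ columns, let $\nu_Q$ be the distribution proportional to $\mu\prod_{i\in Q}w_i$. It satisfies $\nu_Q\le\Lambda^{(\alpha+5)t_h}\mu$. The bound in Lemma 6 is then $O(s\ell^2t_h/\Lambda)=O(\eta s_h)$, which is at most $s_h/40$ for small $\eta$. Consequently, the cells of $X_h$ disturbed by $\nu_Q$ have mass at most $s_h/20$, and
$$\sum_{c\in X_h}\nu_Q[c]\le2s_h.\tag4$$

Let $X_{h+1}$ consist of the cells of $X_h$ that $\nu_Q$ disturbs with probability above $1/10$, when $Q$ consists of $t_h-1$ independent samples from $\mu$. By Markov's inequality, $X_{h+1}$ has mass at most $s_h/2$.

**Step 2: reweighting.** Draw $i_1,\dots,i_t$ independently from $\mu$. For $h<J$, let $\bar\nu_h$ be the average of the level-$h$ distributions $\nu_Q$ over all subtuples $Q$ of size $t_h$. Let $\nu$ be the average of $\mu,\bar\nu_0,\dots,\bar\nu_{J-1}$. Since $\Lambda^{(\alpha+5)t_0}=k^{o(1)}$, we have $\|\nu\|_2\le k^{-1.2}$.

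Fix a position $u$ and a level $h$, and let $Q$ range over the subtuples of size $t_h-1$ that avoid position $u$. Put $Z_Q=\mathbb E_{l\sim\nu_Q}w_{i_u}(l)$. For $c\in S_{i_u}\cap X_h$, the definition of the weights gives
$$\nu_{(Q,i_u)}[c]\ge\frac{\nu_Q[c]}{s_h\,\mu[c]\,Z_Q}.\tag5$$
Since $i_u$ is independent of $Q$, bounding the maximum by a sum and using (4) gives
$$\mathbb E[Z_Q\mid Q]\le1+\sum_{c\in X_h}\frac{\mu[c]\,\nu_Q[c]}{s_h\mu[c]}\le3.$$

Call $u$ *good* if, at every level, the average of $Z_Q$ over these subtuples is at most $30J$. Each position is good with probability at least $0.9$.

For $c\in S_{i_u}\cap(X_h\setminus X_{h+1})$, call $(u,c)$ *unlucky* if $\nu_Q$ disturbs $c$ for more than half of these subtuples. Conditionally on $i_u$, Hoeffding's inequality bounds the probability of this by $e^{-0.32G}\le1/\Lambda$.

Suppose $u$ is good and such a pair $(u,c)$ is not unlucky. For at least a quarter of the subtuples, $c$ is undisturbed and $Z_Q\le120J$. A random subtuple of size $t_h$ contains position $u$ with probability $t_h/t$. So (5) gives
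$$\bar\nu_h[c]\ge\frac{t_h}t\cdot\frac14\cdot\frac1{240Js_h}=\frac1{960\,GJs}.$$
Therefore
$$\nu[c]\ge\rho:=\frac1{960\,GJ(J+1)s}.\tag6$$

**Step 3: discarding pairs.** Among the pairs $(u,c)$ with $c\in S_{i_u}$, discard the following.

- Pairs with $\mu[c]<s/(\Lambda M)$. Their expected number is at most $ts/\Lambda\le s$.
- Pairs with $c\in X_J$. Their expected number is at most $ts_J=Gs$.
- Unlucky pairs. Their expected number is at most $ts/\Lambda\le s$.
- Pairs with $\mu[c]\le H$ and $c\in S_{i_v}$ for some $v\ne u$. Their expected number is at most $t^2sH\le\Lambda^3\le s$.

We want an outcome in which at most $4(G+3)s$ pairs are discarded, at least half of the positions are good, and the $i_u$ are distinct. These conditions fail with probabilities at most $1/4$, $1/5$ and $t^2\|\mu\|_2^2=o(1)$, so such an outcome exists. Fix one, and let $T$ be the set of columns in good positions.

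We check the hypothesis of Lemma 5. If $\mu[c]>H$, then $\nu[c]\ge H/(J+1)\ge\rho t\ge\rho\pi(c)$. If $\mu[c]\le H$ and $\pi(c)>0$, then $\pi(c)=1$ and (6) applies. Also $1/\rho=O(\ell^3s)\le k^{0.6}$. Lemma 5 now yields
$$\sqrt t=O(\ell^3s/\sqrt k)=O(\sqrt\Lambda/\ell).$$
This contradicts $t=\Theta(\Lambda/\ell)$ for large $k$. □

## 6 Upper bound for p = 2

This section proves Theorem 4. We may assume that $B$ has no zero rows. Define
$$\sigma_j(x)=\Big(\frac1s\sum_iB_{ji}x_i^2\Big)^{1/2},\qquad\|y\|_B=\max_{\|u\|_2=1}\sum_j\sigma_j(u)|y_j|.$$
Here $\sigma_j(x)$ is the standard deviation of $(Ax)_j$, and $\sum_j\sigma_j(x)^2=\|x\|_2^2$. The norm $\|\cdot\|_B$ is monotone and is at most $\|\cdot\|_2$.

The overlap assumption enters only through the following inequality. If $z\in\{0,\pm1\}^n$ has at most $t$ nonzero entries, then for all $u$,
$$\sum_j\sigma_j(u)^2\sigma_j(z)^2=\frac1{s^2}\sum_{i,l}u_i^2z_l^2(B^TB)_{il}\le V_t\|u\|_2^2,\qquad V_t=\frac1s+\frac{rt}{s^2}.\tag7$$

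We use two standard concentration inequalities.

- **(I)** If the $X_j$ are independent with subgaussian norms at most $v_j$, then $\Pr(|\sum_j(X_j-\mathbb EX_j)|>w)\le2\exp(-cw^2/\sum_jv_j^2)$ for an absolute $c>0$ [Ver18, Section 2.6].
- **(II)** If $F$ is convex and $\sqrt V$-Lipschitz, and $\varepsilon$ is a vector of independent uniform signs, then $\Pr(F(\varepsilon)>\mathbb EF+w)\le\exp(-w^2/(8V))$ [BLM13, Theorem 6.10].

Put $K=784k$. Call a vector *dyadic* if its entries lie in $\{0,\pm1,\pm2,\pm4,\dots\}$.

**Lemma 7.** *With probability at least $0.9$, every $y\in\mathbb Z^n$ with $\|y\|_1\le K$ satisfies $\|Ay\|_B\ge\|y\|_2/3$, and every dyadic such $y$ satisfies $\|Ay\|_B\le2\|y\|_2$.*

*Proof.* For an integer vector $y$ with $\|y\|_1=t\le K$, put
$$\eta(y)=\tfrac1{240}\|y\|_2\,(t/K)^{1/16}.$$
Write $y=y'+z$, where $y'$ rounds each entry toward zero to an even integer. Then $z\in\{0,\pm1\}^n$ has at most $t$ nonzero entries. We first control the step from $y'$ to $y$, for fixed $y\neq0$.

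*One step for the lower bound.* Let $Z(y)=\sum_j\sigma_j(y)|(Ay)_j|$ and $D(y)=Z(y)-\mathbb EZ(y)$. The rows contribute independent terms to $Z(y)-Z(y')$. The $j$-th term has magnitude at most
$$\sigma_j(y)|(Az)_j|+\sigma_j(z)|(Ay')_j|,$$
so its subgaussian norm is $O(\sigma_j(y)\sigma_j(z))$. By (I) and (7),
$$|D(y)-D(y')|\le\eta(y)\|y\|_2\tag8$$
fails with probability at most $2\exp(-c'\eta(y)^2/V_t)$, for an absolute $c'>0$.

*One step for the upper bound.* Consider the norm
$$\Phi(v)=\min_w\big(\|w\|_B^2+\|v-w\|_2^2\big)^{1/2}.$$
It satisfies $\Phi(v)\le\|v\|_B\le\sqrt2\,\Phi(v)$. For fixed $v$, keeping the minimizing $w$ shows that
$$\mathbb E\,\Phi(v+Az)^2\le\Phi(v)^2+\|z\|_2^2.$$
As a function of the signs, extended to real arguments, $\Phi(v+Az)$ is convex. If the signs in row $j$ change by a vector $\zeta_j$, it changes by at most
$$\max_{\|u\|_2=1}\sum_j\sigma_j(u)\sigma_j(z)\|\zeta_j\|_2\le\sqrt{V_t}\,\Big(\sum_j\|\zeta_j\|_2^2\Big)^{1/2}.$$
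If $y$ is dyadic, then $y'$ and $z$ have disjoint supports, so $Ay'$ and $Az$ are independent. Conditioning on $Ay'$ and applying (II),
$$\Phi(Ay)\le\big(\Phi(Ay')^2+\|z\|_2^2\big)^{1/2}+\eta(y)\tag9$$
fails with probability at most $\exp(-\eta(y)^2/(8V_t))$.

*Union bound.* Counting lattice points as in [Nac10, Lemma 4], the number of $y$ with $\|y\|_1=t$ is at most
$$2^t\binom{n+t}t\le\Big(\frac{en}k\cdot\frac{3K}t\Big)^t\le\exp\big(8tL(K/t)^{1/8}\big).$$
Given any $c_0>0$, a large enough $\Gamma$ ensures $V_t\le c_0(t/K)^{1/4}/L$ for $1\le t\le K$. Since $\|y\|_2^2\ge t$,
$$\frac{\eta(y)^2}{V_t}\ge\frac{tL(K/t)^{1/8}}{240^2c_0}.$$
For small $c_0$, all instances of (8) and (9) therefore hold except with probability $\sum_{t\ge1}3e^{-4t}<0.1$.

*Induction.* On this event, we claim that $|D(y)|\le24\eta(y)\|y\|_2$, and that $\Phi(Ay)\le\|y\|_2+24\eta(y)$ when $y$ is dyadic. Both claims hold at $y=0$.

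The integer vector $y'/2$ has $\ell_1$ norm at most $t/2$, and it is dyadic if $y$ is. Also $2\eta(y'/2)\le2^{-1/16}\eta(y)$ and $24\cdot2^{-1/16}<23$. Induction on $t$ and homogeneity give
$$|D(y')|\le23\eta(y)\|y\|_2,\qquad\Phi(Ay')\le\|y'\|_2+23\eta(y),$$
the second for dyadic $y$. The claims follow from (8) and (9), using $\|y'\|_2^2+\|z\|_2^2=\|y\|_2^2$ in the dyadic case.

Now $24\eta(y)\le\|y\|_2/10$. For dyadic $y$ this gives $\|Ay\|_B\le1.1\sqrt2\,\|y\|_2\le2\|y\|_2$. For every $y$, Khintchine's inequality gives $\mathbb E|(Ay)_j|\ge\sigma_j(y)/\sqrt3$, so
$$\|y\|_2\|Ay\|_B\ge Z(y)\ge\big(1/\sqrt3-1/10\big)\|y\|_2^2\ge\|y\|_2^2/3.\qquad\square$$

*Proof of Theorem 4.* Assume the conclusion of Lemma 7.

Let $x$ have exactly $b\le k$ nonzero entries, and scale it so that $\|x\|_2=\sqrt b$. On its support, let $y_i$ be the least power of two that is at least $\max(1,|x_i|)$. Put $y_i=0$ elsewhere. Then $\|y\|_1\le3b\le K$ and $\|y\|_2^2\le5b$. Since $x$ is a convex combination of sign changes of $y$,
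$$\|Ax\|_B\le2\sqrt{5b}\le5\|x\|_2.$$

Next let $v\ne0$ be arbitrary, and scale it so that $\|v\|_1=K$. Round it toward zero to an integer vector $y$. The remainder $w=v-y$ has $\|w\|_\infty\le1$ and $\|w\|_1\le K$. So $w$ is a convex combination of $K$-sparse vectors in $\{0,\pm1\}^n$, which gives $\|w\|_2\le\sqrt K$ and $\|Aw\|_B\le2\sqrt K$. Hence
$$\|v\|_2\le3\|Ay\|_B+\sqrt K\le3\|Av\|_B+7\sqrt K=3\|Av\|_B+\frac{\|v\|_1}{4\sqrt k}.$$
Apply Lemma 2 with the norm $\|\cdot\|_B/5$ and $D=15$. □

Since $\|\cdot\|_B\le\|\cdot\|_2$, the error is in particular at most $Err_k^1(x)/\sqrt k+12\|\xi\|_2$. This is the usual form of the guarantee for a matrix with unit columns.

*Proof of Corollary 1.* Let $q$ be the least prime that is at least $\Gamma\max(\sqrt{2dkL},k^{1/4}L)$. Since $L=O(\log 2k)$, we have $q=O(\sqrt{kL})$. Index the rows by $\mathbb F_q^2$. Let the columns of $B$ be the graphs of $n$ distinct polynomials of degree below $2d$; there are $q^{2d}\ge k^d$ of these. Apply Theorem 4 with $m=q^2$, $s=q$ and $r=2d$. □

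## 7 Further discussions

At $p=2$ our bounds differ by a power of $\log\log k$. We expect the upper bound to be the truth.

**Conjecture 1.** For $k^3\le n\le k^{O(1)}$, every $O(1)$-robust $\ell_2/\ell_1$ matrix with $O(k\log k)$ rows has column sparsity $\Omega(\sqrt{k\log k})$.

The extra factor in Theorem 3 is the price of a short sketch. The proof of Theorem 2 uses $p<2$ only to count rows. With $p=2$ and any fixed $0<\gamma\le1/10$, it gives $O(k^{1+3\gamma}L)$ rows and, for polynomial $n$, column sparsity $O(\sqrt k)$.

We have not determined the optimum for $n<k^3$, or for $p=2$ with superpolynomial $n$. We also do not know whether our lower bounds hold at optimal length for decoders that tolerate no noise. The noiseless guarantee survives any enlargement of the row space. So such a bound would be a lower bound for linear data structures, a problem that [DGW19] connects to matrix rigidity.

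## References

[AGR15] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general p-norms. *SoCG*, 2015.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.

[BIPW10] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Cha08] V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. *Preprint*, 2008.

[CRT06] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 2006.

[DeV07] R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

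[DGW19] Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.

[DLR18] S. Dirksen, G. Lecué, and H. Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. *IEEE Transactions on Information Theory*, 64, 2018.

[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[GLW08] V. Guruswami, J. Lee, and A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*, 2008.

[GMM22] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*, 2022.

[GSTV07] A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: Fast algorithms for compressed sensing. *STOC*, 2007.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

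[IS10] P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. *RANDOM*, 2010.

[KN14] D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 61, 2014.

[Nac10] M. Nachin. Lower bounds on the column sparsity of compressed sensing matrices. Undergraduate thesis, MIT, 2010.

[NN13] J. Nelson and H. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
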